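# A CONTINUOUS LJUSTERNIK THEOREM AND THE INVERSE FUNCTION THEOREM FOR FRÉCHET DIFFERENTIABLE MAPPINGS WITH UNIFORMLY SURJECTIVE DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, by combining Ekeland's variational principle with an induction on the dimension of homotopies, we prove a Ljusternik theorem with a continuous solution operator. It holds for everywhere Fréchet differentiable mappings between arbitrary Banach spaces whose derivatives are uniformly surjective modulo a closed convex cone. The derivative need not be continuous or locally bounded, and the cone may have empty interior. We deduce necessary conditions and a sufficient condition for efficient solutions of constrained vector equilibrium problems without convexity. As applications, we show that an everywhere Fréchet differentiable mapping whose derivatives have locally bounded inverses is a local homeomorphism, and that the minimax principle yields Palais-Smale sequences for all everywhere Fréchet differentiable functionals.

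2020 *Mathematics Subject Classification*: 47J07, 49J53, 58E05, 90C29, 90C46.

*Key words and phrases*: Ljusternik theorem, Inverse function theorem, Vector equilibrium problems, Efficient solution, Mountain pass theorem.

## 1. INTRODUCTION

The Ljusternik theorem is a basic tool for deriving optimality conditions. Gong [1] used it to obtain multipliers at efficient solutions of vector equilibrium problems whose ordering cone has empty interior. In his theorem the constraint, whose cone is solid, only has to be differentiable. The objective has to be continuously differentiable, because the Ljusternik theorem is applied to it. This leads us to ask how much of the local theory of mappings between Banach spaces depends on the continuity of the derivative.

For continuously differentiable mappings the theory is classical. Ljusternik [2] and Graves [3] solved equations with surjective derivative, and Robinson [4] treated cone constraints. Bartle and Graves [5] and Dontchev [6] chose solutions continuously. Rabier [7] gave conditions for the fibers to be contractible.

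Without continuity of the derivative, the metric part of the theory is known to survive. If the derivatives are uniformly surjective, then solutions exist and satisfy a linear estimate, even for continuous Gâteaux differentiable mappings (see Ioffe [8] and Ekeland [9]). This gives neither uniqueness nor a continuous choice of solutions. Ekeland and Séré [10] obtained a continuous right inverse under additional assumptions, which require an approximate right inverse of the derivative at one point to serve also at nearby points. In finite dimensions, an everywhere differentiable mapping with invertible derivative is a local homeomorphism (see [11, 12]), but the proofs rest on degree theory or local compactness. The global theorems of John [13] and Katriel [14] hold in Banach spaces, but assume that the mapping is already a local homeomorphism.

The same difficulty appears for real functions. The mountain pass theorem of Ambrosetti and Rabinowitz [15] concerns $C^1$ functionals, and Ghoussoub and Preiss [16] assume norm-to-weak\* continuity of the derivative. The theory of Degiovanni and Marzocchi [17] and Katriel [14] covers continuous functionals. However, it produces points where the weak slope is small, and the weak slope may be smaller than the norm of the derivative.

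The obstacle is that a direction of descent at one point may be a direction of ascent at points arbitrarily close to it. Such directions cannot be glued by a partition of unity.

In this paper, we overcome this obstacle for mappings which are Fréchet differentiable at every point. The main result is Theorem 3.1. When the derivatives are uniformly surjective modulo a closed convex cone $Q$, it gives a solution of $f(z)\in y-Q$ which depends continuously on $y$ and on a starting point $x$, and which satisfies the Ljusternik estimate. Its consequences include the following, in arbitrary Banach spaces.

- If every $f'(x)$ is invertible and $\|f'(x)^{-1}\|$ is locally bounded, then $f$ is a local homeomorphism. If $f$ is defined on the whole space and the bound is global, then $f$ is a global homeomorphism (Theorem 5.1).
- The weak slope of an everywhere Fréchet differentiable functional is the lower semicontinuous envelope of the norm of its derivative, and minimax levels carry Palais-Smale sequences (Theorem 5.2).
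- For a vector equilibrium problem with Fréchet differentiable data on the whole space, the homotopy type of the sections can change along a segment of levels only if asymptotic Fritz John multipliers exist at one of those levels (Theorem 4.1).

To our knowledge, the continuous solution operator and these consequences are new at this level of generality. Examples show that Theorems 3.1 and 5.1 fail for Gâteaux derivatives, and that they fail without the uniform bound.

## 2. PRELIMINARIES AND DEFINITIONS

In what follows, $X$, $Y$ and $Z$ are real Banach spaces, and $S\subset X$ is nonempty and open. We write $B_X$ for the closed unit ball of $X$, $U(x,\delta)$ for an open ball, and $d(x,M)$ for the distance from $x$ to $M$, with $d(x,\emptyset)=+\infty$. The dual cone of a cone $Q\subset Y$ is

$$Q^*=\{y^*\in Y^*: y^*(q)\ge 0\ \text{ for all } q\in Q\}.$$

A mapping is called *differentiable on $S$* if it is Fréchet differentiable at every point of $S$. Nothing else is assumed about its derivative.

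Let $C\subset Y$ and $K\subset Z$ be closed convex cones, with $C$ pointed and $C\ne\{0\}$. Given $F:S\times S\to Y$ and $g:S\to Z$, put

$$A=\{x\in S: g(x)\in -K\}.$$

These data define a vector equilibrium problem with constraints (VEPC).

**Definition 2.1.** A point $\bar x\in A$ is an *efficient solution* to the VEPC if $F(\bar x,x)\notin -C\setminus\{0\}$ for all $x\in A$.

The choice $F(x,x')=f(x')-f(x)$ gives vector optimization problems. The choice $F(x,x')=(Tx)(x'-x)$ gives vector variational inequalities.

**Definition 2.2.** Let $\varphi:S\to\mathbb R$ and $x\in S$. The *slope* of $\varphi$ at $x$ is

$$|\nabla\varphi|(x)=\limsup_{z\to x}\frac{\max\{\varphi(x)-\varphi(z),0\}}{\|z-x\|}.$$

We say that $\varphi$ is *convex to first order* at $x$ if there is a convex function $\psi:X\to\mathbb R$ with $\psi(x)=\varphi(x)$ and $\varphi(z)-\psi(z)=o(\|z-x\|)$ as $z\to x$.

**Definition 2.3.** Let $\varphi:S\to[0,\infty)$ be continuous and let $\lambda>0$. For $x\in S$, put

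$$W_\lambda(x)=\{z\in S:\varphi(z)+\lambda\|z-x\|\le\varphi(x)\}.$$

An open set $E\subset S$ is *$\lambda$-saturated* if, for every $x\in E$, the set $W_\lambda(x)$ is contained in $E$ and is closed in $X$.

**Remark 2.1.** If $z\in W_\lambda(x)$, then $W_\lambda(z)\subset W_\lambda(x)$. A $\lambda$-saturated set is $\mu$-saturated for every $\mu>\lambda$. Finite intersections of $\lambda$-saturated sets are $\lambda$-saturated.

Let $D^n$ be the closed unit ball of $\mathbb R^n$, so that $D^0$ is a point and $\partial D^0=\emptyset$. For $G\subset E\subset X$, the notation $u:(D^n,\partial D^n)\to(E,G)$ means that $u:D^n\to E$ is continuous and $u(\partial D^n)\subset G$.

**Definition 2.4.** Such a mapping $u$ *can be compressed into $G$ within $E$* if it is homotopic in $E$, by a homotopy stationary on $\partial D^n$, to a mapping with values in $G$.

We use Ekeland's principle in the following form.

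**Lemma 2.1.** (see [18]) *Let $\Sigma\subset X$ be nonempty and closed, let $\varphi:\Sigma\to[0,\infty)$ be continuous, and let $\lambda>0$. Then there exists $x\in\Sigma$ such that $\varphi(z)+\lambda\|z-x\|>\varphi(x)$ for all $z\in\Sigma\setminus\{x\}$.*

The next lemma is a standard construction over skeleta. Its proof is given in the appendix. Simplicial complexes carry the weak topology, and simplices are closed.

**Lemma 2.2.** *Let $P$ be a simplicial complex, let $u:P\to X$ be continuous, and let $0\le n\le\infty$. For each simplex $\tau$, let sets $G_\tau\subset E_\tau\subset X$ be given such that*

(a) *$u(\tau)\subset E_\tau$;*

(b) *$E_{\tau'}\subset E_\tau$ and $G_{\tau'}\subset G_\tau$ whenever $\tau'$ is a face of $\tau$;*

(c) *if $k=\dim\tau<n$, then every mapping $(D^k,\partial D^k)\to(E_\tau,G_\tau)$ can be compressed into $G_\tau$ within $E_\tau$.*

*Then there is a homotopy $(u_t)_{0\le t\le1}$ with $u_0=u$, $u_t(\tau)\subset E_\tau$ for all $\tau$ and $t$, and $u_1(\tau)\subset G_\tau$ whenever $\dim\tau<n$. It can be taken stationary on any subcomplex all of whose simplices satisfy $u(\tau)\subset G_\tau$.*

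## 3. LJUSTERNIK THEOREM

In this section, we construct the continuous solution operator. The essential step is the following lemma, which takes the place of a gradient flow. We apply Ekeland's principle to the set of points at which compression fails. The passage from local to global through a minimal counterexample is reminiscent of Newman's lemma on confluence [19].

When $\varphi$ is fixed, we write $M^{<c}=\{z\in M:\varphi(z)<c\}$.

**Lemma 3.1.** *Let $\varphi:S\to[0,\infty)$ be continuous, let $0<\lambda<\sigma$, and let $E$ be $\lambda$-saturated. Suppose that at every $x\in E$ with $\varphi(x)>0$, the function $\varphi$ is convex to first order and $|\nabla\varphi|(x)\ge\sigma$. Then, for all $c>0$ and $n\ge0$, every mapping $(D^n,\partial D^n)\to(E,E^{<c})$ can be compressed into $E^{<c}$ within $E$.*

*Proof.* We use induction on $n$. Assume that the assertion holds in all dimensions less than $n$, for all admissible $\lambda$, $E$ and $c$. For $n=0$ this assumption is empty.

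Since $\partial D^n$ is compact, it suffices to fix $b\in(0,c)$ and to treat mappings which send $\partial D^n$ into $E^{<b}$. In this proof, *compressible* means that a mapping can be compressed into $E^{<c}$ within $E$.

Fix $\mu\in(\lambda,\sigma)$. For $x\in E$ and $\alpha>0$, put

$$N(x,\alpha)=\{z\in E:\varphi(z)+\mu\|z-x\|<\varphi(x)+\alpha\}.$$

This is an open neighborhood of $x$. By Remark 2.1 and the triangle inequality, it is $\mu$-saturated.

Call $N=N(x,\alpha)$ *good* if every mapping $(D^n,\partial D^n)\to(N,N^{<b})$ is compressible. Let $V$ be the union of all good sets. Then $V$ is an open subset of $E$. If $x\in E^{<c}$, then $N(x,c-\varphi(x))\subset E^{<c}$, so this set is good. Hence

$$E^{<c}\subset V. \tag{1}$$

*Step 1. Every mapping $u:(D^n,\partial D^n)\to(V,E^{<b})$ is compressible.*

Cover the compact set $u(D^n)$ by good sets $N_1,\dots,N_m$. Triangulate $D^n$ so finely that the image of each simplex lies in some $N_i$. For a simplex $\tau$, let $E_\tau$ be the intersection of all those $N_i$ which contain $u(\tau)$, and let $G_\tau=E_\tau^{<b}$.

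Conditions (a) and (b) of Lemma 2.2 hold. Each $E_\tau$ is a $\mu$-saturated subset of $E$, and $\mu<\sigma$. Thus condition (c) follows from the induction hypothesis, applied with $\mu$, $E_\tau$ and $b$.

By Lemma 2.2, $u$ is homotopic in $E$, with $\partial D^n$ fixed, to a mapping $u_1$ such that

$$u_1(\tau)\subset E_\tau,\qquad u_1(\partial\tau)\subset E_\tau^{<b}$$

for every $n$-simplex $\tau$. Since $E_\tau$ lies in a good set, $u_1|_\tau$ is compressible. These compressions are stationary on the $(n-1)$-skeleton, so they fit together. Hence $u$ is compressible.

*Step 2. $V=E$.*

Suppose that there exists $x_0\in E\setminus V$. The set $\Sigma=W_\lambda(x_0)\setminus V$ is nonempty, closed in $X$, and contained in $E$. Let $x\in\Sigma$ be given by Lemma 2.1. Since $W_\lambda(x)\subset W_\lambda(x_0)$, we have

$$W_\lambda(x)\setminus\{x\}\subset V. \tag{2}$$

By (1), $\varphi(x)\ge c>b$. Let $\psi$ be a convex function associated with $x$ as in Definition 2.2, and put $\theta=(\mu-\lambda)/3$. Since $|\nabla\varphi|(x)>\mu$, there are points $w\ne x$ arbitrarily close to $x$ such that

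$$\varphi(w)<\varphi(x)-\mu\delta,\qquad\text{where }\delta=\|w-x\|. \tag{3}$$

Fix such a point $w$ with $\delta$ so small that

$$z\in E,\quad \varphi(z)>b,\quad |\varphi(z)-\psi(z)|\le\theta\|z-x\|\qquad\text{whenever }\|z-x\|\le2\delta. \tag{4}$$

We will show that $N=N(x,\theta\delta)$ is good.

Choose a continuous function $\chi:X\to[0,1]$ with $\chi(z)=1$ for $\|z-x\|\le\delta$ and $\chi(z)=0$ for $\|z-x\|\ge2\delta$. Define

$$h_t(z)=z+t\chi(z)(w-z),\qquad z\in N,\ 0\le t\le1.$$

By (4), this homotopy takes values in $E$ and fixes every point of $N^{<b}$. We claim that

$$h_1(N)\subset W_\lambda(x)\setminus\{x\}. \tag{5}$$

Let $z\in N$. If $\|z-x\|\ge2\delta$, then $h_1(z)=z\ne x$ and

$$\varphi(z)<\varphi(x)-\mu\|z-x\|+\theta\delta\le\varphi(x)-\lambda\|z-x\|.$$

Now let $\|z-x\|<2\delta$. Put $z'=h_1(z)$ and

$$\nu=(1-\chi(z))\|z-x\|+\chi(z)\delta.$$

Then $\|z'-x\|\le\nu\le2\delta$. Also $\nu\ge\delta$, because $\chi(z)=1$ when $\|z-x\|\le\delta$. From $z\in N$, (3) and (4), we get

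$$\psi(z)\le\varphi(x)-(\mu-\theta)\|z-x\|+\theta\delta,\qquad \psi(w)\le\varphi(x)-(\mu-\theta)\delta.$$

The convexity of $\psi$ and (4) give

$$\varphi(z')\le\psi(z')+\theta\nu\le\varphi(x)-(\mu-\theta)\nu+\theta\delta+\theta\nu\le\varphi(x)-\lambda\nu.$$

Thus $z'\in W_\lambda(x)$ and $\varphi(z')<\varphi(x)$. This proves (5).

Take any $u:(D^n,\partial D^n)\to(N,N^{<b})$. The homotopy $h_t\circ u$ lies in $E$ and is stationary on $\partial D^n$. By (2) and (5), $h_1\circ u$ takes values in $V$, so it is compressible by Step 1. Hence $u$ is compressible, and $N$ is good. This gives $x\in V$, which contradicts $x\in\Sigma$.

Therefore $V=E$, and Step 1 completes the induction. ∎

Let $Q\subset Y$ be a closed convex cone, possibly $\{0\}$, and let $f:S\to Y$. Define the residual

$$r(x,y)=d(f(x),y-Q),\qquad x\in S,\ y\in Y.$$

**Lemma 3.2.** *Let $f$ be differentiable on $S$, let $\Pi\subset Y$ be nonempty and convex, and put $\varphi(z)=d(f(z),\Pi-Q)$. Then $\varphi$ is convex to first order at every $x\in S$. If $\varphi(x)>0$, then there exists $y^*\in Q^*$ with $\|y^*\|=1$ such that*

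$$\|y^*\circ f'(x)\|\le|\nabla\varphi|(x)\quad\text{and}\quad y^*(f(x)-y)>0\ \text{ for all } y\in\Pi.$$

*Proof.* The function $p=d(\cdot,\Pi-Q)$ is convex and 1-Lipschitz. Hence $\psi(h)=p(f(x)+f'(x)h)$ is convex and Lipschitz, and $\varphi(x+h)=\psi(h)+o(\|h\|)$. This proves the first assertion, and shows that $m=|\nabla\varphi|(x)$ is finite. By convexity,

$$\psi(h)-\psi(0)\ge\lim_{t\downarrow0}\frac{\psi(th)-\psi(0)}{t}\ge-m\|h\|\qquad\text{for all }h\in X.$$

Thus $0$ minimizes $\psi+m\|\cdot\|$. By the sum rule and the chain rule for continuous convex functions, there exists $y^*\in\partial p(f(x))$ with $\|y^*\circ f'(x)\|\le m$. We have $\|y^*\|\le1$, and the subgradient inequality gives

$$y^*(f(x)-y+q)\ge\varphi(x)\qquad\text{for all }y\in\Pi,\ q\in Q.$$

Since $Q$ is a cone, $y^*\in Q^*$. Since $\varphi(x)>0$ is the infimum of the norms $\|f(x)-y+q\|$, we get $\|y^*\|=1$. Taking $q=0$ gives the last assertion. ∎

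We can now prove the main result. The passage through the nerve of a covering is familiar from Michael's selection theory [20], and the final iteration is that of [2, 3].

**Theorem 3.1.** *Let $f:S\to Y$ be differentiable on $S$, let $Q\subset Y$ be a closed convex cone, and let $O\subset Y$ be nonempty and convex. Let $\sigma>0$ and $0<\varepsilon\le+\infty$. Suppose that*

(H) *$\|y^*\circ f'(x)\|\ge\sigma$ whenever $(x,y)\in S\times O$, $r(x,y)<\varepsilon$, $y^*\in Q^*$, $\|y^*\|=1$ and $y^*(f(x)-y)>0$.*

*Let $L>1/\sigma$, and put*

$$\Delta=\{(x,y)\in S\times O:\ r(x,y)<\varepsilon,\ \ Lr(x,y)<d(x,X\setminus S)\}.$$

*Then there exists a continuous mapping $\rho:\Delta\to S$ such that*

$$f(\rho(x,y))\in y-Q\quad\text{and}\quad\|\rho(x,y)-x\|\le Lr(x,y)\qquad\text{for all }(x,y)\in\Delta. \tag{6}$$

*In particular, $\rho(x,y)=x$ whenever $f(x)\in y-Q$.*

*Proof.* Choose $\lambda\in(1/L,\sigma)$, and then $\kappa\in(0,1/3)$ such that

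$$(1+\kappa)^2+\kappa\le(1-3\kappa)\lambda L. \tag{7}$$

Put $\eta=3\kappa$ and $\Delta_+=\{a\in\Delta:r(a)>0\}$. We first construct a continuous mapping $s:\Delta_+\to S$ such that

$$r(s(a),y)\le\eta\,r(a),\qquad\|s(a)-x\|\le(1-\eta)Lr(a)\qquad\text{for all }a=(x,y)\in\Delta_+. \tag{8}$$

The function $r$ is continuous, and the metric space $\Delta_+$ is paracompact. Hence there exist a locally finite open covering $\{U_i\}$ of $\Delta_+$ by nonempty sets, points $(x_i,y_i)\in\Delta_+$, and numbers $\alpha_i,\delta_i>0$ with the following properties, where $r_i=r(x_i,y_i)$. First,

$$r_i<\alpha_i<\min\{(1+\kappa)r_i,\varepsilon\}. \tag{9}$$

Second,

$$z\in S\ \text{ and }\ r(z,y_i)+\lambda\|z-x_i\|<\alpha_i\qquad\text{for all }z\in U(x_i,2\delta_i). \tag{10}$$

Third, for all $a=(x,y)\in U_i$,

$$\|x-x_i\|<\delta_i,\quad\lambda\|x-x_i\|<\kappa r(a),\quad\|y-y_i\|<\kappa r(a),\quad r_i<(1+\kappa)r(a). \tag{11}$$

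Indeed, at each point of $\Delta_+$ we choose $\alpha$, then $\delta$, then a neighborhood, and we pass to a locally finite refinement.

Let $P$ be the nerve of $\{U_i\}$. We write $i\in\tau$ when $i$ is a vertex of the simplex $\tau$. Define

$$\Pi_\tau=\operatorname{conv}\{y_i:i\in\tau\},\qquad\varphi_\tau(z)=d(f(z),\Pi_\tau-Q),$$

$$E_\tau=\{z\in S:\varphi_\tau(z)+\lambda\|z-x_i\|<\alpha_i\ \text{ for some }i\in\tau\},$$

$$G_\tau=\{z\in E_\tau:\varphi_\tau(z)<\kappa\max_{i\in\tau}r_i\}.$$

Let $u:P\to X$ be affine on each simplex, with $u(i)=x_i$. We verify the conditions of Lemma 2.2 with $n=\infty$.

For (a), choose $j\in\tau$ with the largest $\delta_j$. The sets $U_i$, $i\in\tau$, have a common point, so (11) gives $x_i\in U(x_j,2\delta_j)$ for all $i\in\tau$. Hence $u(\tau)\subset U(x_j,2\delta_j)$. This ball lies in $E_\tau$ by (10), since $\varphi_\tau\le r(\cdot,y_j)$.

Condition (b) holds because $\varphi_\tau\le\varphi_{\tau'}$ when $\tau'$ is a face of $\tau$.

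For (c), we apply Lemma 3.1 to $\varphi_\tau$. Suppose that $z$ satisfies the inequality defining $E_\tau$ with the index $i$. Then every point of $W_\lambda(z)$ satisfies the same inequality. Thus $W_\lambda(z)$ lies in $E_\tau$ and in the closed ball with center $x_i$ and radius $\alpha_i/\lambda$. By (7) and (9),

$$\alpha_i/\lambda\le Lr_i<d(x_i,X\setminus S).$$

So this closed ball lies in $S$, and $W_\lambda(z)$ is closed in $X$. Hence $E_\tau$ is $\lambda$-saturated.

Next, let $z\in E_\tau$ with $\varphi_\tau(z)>0$. By (9), $\varphi_\tau(z)<\varepsilon$, so $r(z,y)<\varepsilon$ for some $y\in\Pi_\tau\subset O$. By Lemma 3.2 and (H), $\varphi_\tau$ is convex to first order at $z$ and $|\nabla\varphi_\tau|(z)\ge\sigma$. Lemma 3.1 now gives (c).

By Lemma 2.2, there is a continuous mapping $u_1:P\to S$ with $u_1(\tau)\subset G_\tau$ for all $\tau$. A partition of unity subordinate to $\{U_i\}$ defines a continuous mapping $\beta:\Delta_+\to P$. Put $s=u_1\circ\beta$.

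Let $a=(x,y)\in\Delta_+$, and let $\tau$ be the simplex with vertices $\{i:a\in U_i\}$. Then $s(a)\in G_\tau$. By (11),

$$r(s(a),y)\le\varphi_\tau(s(a))+\max_{i\in\tau}\|y-y_i\|\le\big(\kappa(1+\kappa)+\kappa\big)r(a)\le\eta\,r(a).$$

By (9) and (11), for some $i\in\tau$,

$$\lambda\|s(a)-x\|\le\alpha_i+\lambda\|x_i-x\|\le\big((1+\kappa)^2+\kappa\big)r(a).$$

Together with (7), this proves (8).

Extend $s$ to $\Delta$ by putting $s(x,y)=x$ when $r(x,y)=0$. Then (8) holds on $\Delta$, and its second inequality shows that the extension is continuous. Moreover, $(s(a),y)\in\Delta$ for every $a=(x,y)\in\Delta$, because $r(s(a),y)<\varepsilon$ and

$$Lr(s(a),y)\le Lr(a)-\|s(a)-x\|<d(s(a),X\setminus S).$$

We may therefore define continuous mappings on $\Delta$ by

$$\rho_0(x,y)=x,\qquad\rho_{k+1}(x,y)=s(\rho_k(x,y),y).$$

By (8),

$$r(\rho_k(a),y)\le\eta^kr(a),\qquad\|\rho_{k+1}(a)-\rho_k(a)\|\le(1-\eta)\eta^kLr(a).$$

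Thus $\rho_k$ converges locally uniformly to a continuous mapping $\rho$ with $\|\rho(a)-x\|\le Lr(a)$. It follows that $\rho(a)\in S$ and $r(\rho(a),y)=0$. Since $Q$ is closed, (6) holds. ∎

**Remark 3.1.** Condition (H) holds with $O=Y$ and $\varepsilon=+\infty$ if

$$\|y^*\circ f'(x)\|\ge\sigma\|y^*\|\qquad\text{for all }x\in S,\ y^*\in Q^*. \tag{12}$$

This is what we mean by *uniform surjectivity modulo $Q$*. By the separation theorem, (12) is equivalent to

$$\sigma B_Y\subset\operatorname{cl}\big(f'(x)(B_X)+Q\big)\qquad\text{for all }x\in S.$$

In this case $\Delta$ is an open neighborhood of the graph of $f$ in $X\times Y$, and $\Delta=X\times Y$ if $S=X$.

Conversely, suppose that a mapping $\rho$ satisfies (6) near the graph of $f$. Taking $y=f(x)+tv$ with $v\in B_Y$ and letting $t\downarrow0$, we get $v\in\operatorname{cl}(f'(x)(LB_X)+Q)$. Thus (12) holds with $\sigma=1/L$. So uniform surjectivity is necessary, and the threshold $1/\sigma$ is exact.

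**Corollary 3.1.** *Let $f$ be differentiable on $S$ and satisfy (12).*

(a) *If $Q=\{0\}$ and $\bar x\in S$, then there is a continuous mapping $u$, defined near $0\in X$, such that $\|u(x)\|=o(\|x\|)$ and*

$$f(\bar x+x+u(x))=f(\bar x)+f'(\bar x)x.$$

(b) *If $S=X$, then each set $\{x:f(x)\in y-Q\}$ is a retract of $X$. In particular, it is nonempty and contractible.*

*Proof.* For (a), take $u(x)=\rho(\bar x+x,f(\bar x)+f'(\bar x)x)-\bar x-x$. For (b), the retraction is $\rho(\cdot,y)$. ∎

If $f'$ is continuous and $f'(\bar x)$ is surjective, then (12) holds near $\bar x$. Hence (a) contains Lemma 2.1 of [1].

## 4. OPTIMALITY CONDITION

In this section, we fix $\bar x\in A$ with $F(\bar x,\bar x)=0$ and write $F_{\bar x}=F(\bar x,\cdot)$. The *section* of the VEPC at the level $y\in Y$ is

$$A(y)=\{x\in A:F_{\bar x}(x)\in y-C\}.$$

We have $\bar x\in A(0)$. Since $C$ is pointed, $\bar x$ is efficient if and only if $A(y)=\emptyset$ for all $y\in-C\setminus\{0\}$. So efficiency is one way in which the topology of the sections can change. We show that other changes also produce multipliers.

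**Definition 4.1.** Let $F_{\bar x}$ and $g$ be differentiable on $S$. A sequence $\{x_n\}\subset S$ is a *Fritz John sequence at the level $y$* if there exist $y_n^*\in C^*$ and $z_n^*\in K^*$ with $\|y_n^*\|+\|z_n^*\|=1$ such that

$$\|y_n^*\circ F'_{\bar x}(x_n)+z_n^*\circ g'(x_n)\|\to0, \tag{13}$$

$$d(F_{\bar x}(x_n),y-C)\to0,\qquad d(g(x_n),-K)\to0, \tag{14}$$

$$y_n^*(F_{\bar x}(x_n)-y)\to0,\qquad z_n^*(g(x_n))\to0. \tag{15}$$

In the next theorem, both $C$ and $K$ may have empty interior.

**Theorem 4.1.** *Let $F_{\bar x}$ and $g$ be differentiable on $S$.*

(a) *Suppose that no Fritz John sequence at the level $0$ converges to $\bar x$. Then there exist $L>0$ and a continuous mapping $\pi$, defined near $(\bar x,0)\in X\times Y$, such that $\pi(x,y)\in A(y)$ and*

$$\|\pi(x,y)-x\|\le L\max\{d(F_{\bar x}(x),y-C),\ d(g(x),-K)\}.$$

*In particular, $\bar x$ is not an efficient solution to the VEPC.*

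(b) *Let $S=X$ and $y',y''\in Y$. Suppose that there is no Fritz John sequence at any level in the segment $[y',y'']$. Then $A(y')$ and $A(y'')$ are homotopy equivalent. If in addition $y''-y'\in C$, then $A(y')$ is a retract of $A(y'')$.*

*Proof.* Give $Y\times Z$ the maximum norm, and put $f=(F_{\bar x},g)$ and $Q=C\times K$. Consider condition (H) with $\sigma=\varepsilon=1/n$. In case (a), take the domain $U(\bar x,1/n)$ and $O=U(0,1/n)\times\{0\}$. In case (b), take the domain $X$ and $O=[y',y'']\times\{0\}$.

Suppose that (H) fails for all large $n$. We obtain points $x_n$, levels $y_n$, and unit functionals $(y_n^*,z_n^*)\in C^*\times K^*$ satisfying (13), such that $r(x_n,(y_n,0))<1/n$ and

$$y_n^*(F_{\bar x}(x_n)-y_n)+z_n^*(g(x_n))>0.$$

Each of the two terms is at most $1/n$, so both tend to zero. In case (a), $x_n\to\bar x$ and $y_n\to0$. In case (b), a subsequence of $\{y_n\}$ converges in $[y',y'']$. In both cases (14) and (15) hold at the limit level, contrary to the assumption.

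Hence (H) holds for some $n$, and Theorem 3.1 applies. Put $\pi(x,y)=\rho(x,(y,0))$. In case (a), this is the required mapping. It shows that $A(y)\ne\emptyset$ for all small $y$, so $\bar x$ is not efficient.

In case (b), let $v,w\in[y',y'']$ with $\|v-w\|<1/n$. Then $\pi(\cdot,w)$ maps $A(v)$ into $A(w)$, and $\pi(\cdot,v)$ maps $A(w)$ into $A(v)$. The formula

$$(x,t)\mapsto\pi\big(\pi(x,v+t(w-v)),v\big)$$

defines a homotopy in $A(v)$ from the identity to the composition of these mappings. The same holds with $v$ and $w$ interchanged. So $A(v)$ and $A(w)$ are homotopy equivalent.

Dividing the segment into short pieces and composing, we get a homotopy equivalence $A(y'')\to A(y')$. If $y''-y'\in C$, then $A(y')$ lies in every intermediate section, so this mapping fixes $A(y')$ pointwise. ∎

Under a surjectivity assumption on the objective, the multipliers can be taken exact. The separation argument below follows that of [1, Theorem 3.1].

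**Theorem 4.2.** *Let $\operatorname{int}K\ne\emptyset$, and let $g$ be Fréchet differentiable at $\bar x$. Suppose that, on some neighborhood of $\bar x$, the mapping $F_{\bar x}$ is differentiable and satisfies (12) with $Q=C$. Then at least one of the following holds.*

(a) *There exist $y^*\in C^*$ and $z^*\in K^*\setminus\{0\}$ such that*

$$y^*\circ F'_{\bar x}(\bar x)+z^*\circ g'(\bar x)=0,\qquad z^*(g(\bar x))=0.$$

(b) *For every $e\in C\setminus\{0\}$, there exist $t_0>0$ and a continuous curve $x:[0,t_0]\to X$ with $x(0)=\bar x$ and $x(t)\in A(-te)$ for all $t$.*

*In particular, (a) holds if $\bar x$ is an efficient solution to the VEPC.*

*Proof.* Put $T=F'_{\bar x}(\bar x)$, and consider the convex set

$$M=\{(Th+c,\ g(\bar x)+g'(\bar x)h+k):h\in X,\ c\in C,\ k\in\operatorname{int}K\}.$$

By Theorem 3.1 applied to $T$, every $v\in Y$ has the form $Th+c$ with $c\in C$ and $\|h\|\le L\|v\|$. It follows that $M$ is open.

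If $(0,0)\notin M$, then some $(y^*,z^*)\ne(0,0)$ is nonnegative on $M$. Varying $h$, $c$ and $k$, we get

$$y^*\circ T+z^*\circ g'(\bar x)=0,\qquad y^*\in C^*,\qquad z^*\in K^*,\qquad z^*(g(\bar x))\ge0.$$

Since $g(\bar x)\in-K$, the last inequality is an equality. By (12), $z^*=0$ would imply $y^*=0$. Thus (a) holds.

Let $(0,0)\in M$ and $e\in C\setminus\{0\}$. Then $(-\alpha e,0)\in M$ for some $\alpha>0$. So there exists $h\in X$ with

$$Th\in-\alpha e-C,\qquad g(\bar x)+g'(\bar x)h\in-\operatorname{int}K.$$

Apply Theorem 3.1 to $F_{\bar x}$ near $\bar x$. Since $r(\bar x+th,-t\alpha e)=o(t)$, the curve $\xi(t)=\rho(\bar x+th,-t\alpha e)$ is defined and continuous for small $t\ge0$, and $\xi(t)=\bar x+th+o(t)$. Hence, for small $t$,

$$g(\xi(t))=(1-t)g(\bar x)+t\big(g(\bar x)+g'(\bar x)h+o(1)\big)\in-K.$$

Thus (b) holds with $x(t)=\xi(t/\alpha)$. ∎

**Remark 4.1.** Theorem 4.2 contains the multiplier rule of [1, Theorem 3.1]. If one only wants multipliers at efficient solutions, the known metric estimates [8, 9] suffice. Approximate multiplier rules for cones with empty interior are also known (see Zheng and Ng [21]). The new content of Theorems 4.1 and 4.2 lies in their topological conclusions.

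These conclusions give a sufficient condition for efficiency which uses no convexity.

**Theorem 4.3.** *Let $F_{\bar x}$ and $g$ be differentiable on $S=X$. Suppose that there exist $\delta>0$ and $e\in C$ such that*

(a) *$F(\bar x,x)\notin-C\setminus\{0\}$ for all $x\in A\cap U(\bar x,\delta)$;*

(b) *$m=\inf\{d(F(\bar x,x),-C):x\in A,\ \|x-\bar x\|=\delta\}>0$;*

(c) *$A(e)$ is connected, and there is no Fritz John sequence at any level $te$ with $0<t\le1$.*

*Then $\bar x$ is an efficient solution to the VEPC.*

*Proof.* Choose $t\in(0,1]$ with $t\|e\|<m$. By Theorem 4.1(b), $A(te)$ is a retract of $A(e)$, so it is connected. It contains $\bar x$, and by (b) it misses the sphere $\|x-\bar x\|=\delta$. Hence $A(0)\subset A(te)\subset U(\bar x,\delta)$. Now (a) gives the conclusion. ∎

## 5. APPLICATION

In this section, we apply Theorem 3.1 to the inversion of mappings and to critical point theory. We then examine the assumptions.

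**Theorem 5.1.** *Let $f:S\to Y$ be differentiable on $S$, and let $f'(x)$ be bijective for every $x\in S$.*

(a) *If $\|f'(x)^{-1}\|$ is bounded near $\bar x\in S$, then $f$ maps an open neighborhood of $\bar x$ homeomorphically onto an open subset of $Y$, and the inverse mapping is differentiable.*

(b) *If $S=X$ and $\|f'(x)^{-1}\|\le\ell$ for all $x$, then $f$ is a homeomorphism of $X$ onto $Y$, and $f^{-1}$ is differentiable and $\ell$-Lipschitz.*

*Proof.* Shrinking $S$ in case (a), we may assume that $\|f'(x)^{-1}\|\le\ell$ on $S$. Then (12) holds with $Q=\{0\}$ and $\sigma=1/\ell$. Fix $L>\ell$, and let $\rho$ and $\Delta$ be given by Theorem 3.1.

In case (a), choose an open ball $V$ centered at $\bar x$ such that $V\times f(V)\subset\Delta$. This is possible because $\Delta$ is open and $f$ is continuous. In case (b), put $V=X$.

Every fiber of $f$ is discrete, since for each $x\in S$,

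$$\|f(z)-f(x)\|\ge\ell^{-1}\|z-x\|-o(\|z-x\|)\qquad\text{as }z\to x.$$

Suppose that $x_0,x_1\in V$ and $f(x_0)=f(x_1)=y$. Then

$$t\mapsto\rho((1-t)x_0+tx_1,\,y),\qquad0\le t\le1,$$

is a continuous path in $f^{-1}(y)$ from $x_0$ to $x_1$. Hence $x_0=x_1$, and $f$ is injective on $V$.

Let $G$ be the inverse of $f|_V$, let $x\in V$, and put $y=f(x)$. For $y'$ near $y$, the point $\rho(x,y')$ lies in $V$. Thus $y'\in f(V)$, $G(y')=\rho(x,y')$, and

$$\|G(y')-G(y)\|\le L\|y'-y\|. \tag{16}$$

So $f(V)$ is open and $G$ is continuous. By (16) and the differentiability of $f$ at $x$,

$$y'-y=f'(x)(G(y')-G(y))+o(\|y'-y\|).$$

Therefore $G'(y)=f'(x)^{-1}$.

In case (b), $\Delta=X\times Y$. Hence $f$ is onto, and (16) holds for all $y,y'\in Y$ and all $L>\ell$. ∎

Part (b) is the Hadamard-Lévy theorem with the assumption of continuous differentiability removed.

We recall the *weak slope* $|d\varphi|(x)$ of a continuous function $\varphi:X\to\mathbb R$ (see [17]). It is the supremum of the numbers $\sigma\ge0$ for which there exist $\delta>0$ and a continuous mapping $H:U(x,\delta)\times[0,\delta]\to X$ with

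$$\|H(z,t)-z\|\le t,\qquad\varphi(H(z,t))\le\varphi(z)-\sigma t. \tag{17}$$

**Theorem 5.2.** *Let $\varphi:X\to\mathbb R$ be differentiable on $X$.*

(a) *For every $x\in X$,*

$$|d\varphi|(x)=\sup_{\delta>0}\ \inf_{z\in U(x,\delta)}\|\varphi'(z)\|.$$

(b) *Let $P$ be a compact metric space, let $P_0\subset P$ be nonempty and closed, and let $\gamma_0:P_0\to X$ be continuous. Let $\Gamma$ be the set of continuous extensions $\gamma:P\to X$ of $\gamma_0$. If*

$$c=\inf_{\gamma\in\Gamma}\max_P\varphi\circ\gamma>\max_{P_0}\varphi\circ\gamma_0,$$

*then there exists a sequence $\{x_n\}$ with $\varphi(x_n)\to c$ and $\|\varphi'(x_n)\|\to0$.*

*Proof.* (a) If (17) holds, then letting $t\downarrow0$ gives $\|\varphi'(z)\|\ge\sigma$ on $U(x,\delta)$.

Conversely, suppose that $\|\varphi'\|\ge\sigma>0$ near $x$. Apply Theorem 3.1 there with $Q=\{0\}$ and $L>1/\sigma$. For $z$ near $x$ and small $t\ge0$, the mapping $H(z,t)=\rho(z,\varphi(z)-t/L)$ satisfies (17) with $1/L$ in place of $\sigma$. Letting $L\downarrow1/\sigma$ gives $|d\varphi|(x)\ge\sigma$.

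(b) The set $\Gamma$ is nonempty by Dugundji's extension theorem, so $c$ is finite. Suppose that there is no such sequence. Then there exist $\sigma,\delta>0$ such that $\varphi\circ\gamma_0\le c-\delta$, and $\|\varphi'(x)\|\ge\sigma$ whenever $|\varphi(x)-c|<\delta$.

Condition (H) holds with $S=X$, $Q=[0,\infty)$, $O=\{c-\delta\}$ and $\varepsilon=2\delta$. By Theorem 3.1, $R=\rho(\cdot,c-\delta)$ is a retraction of $\{\varphi<c+\delta\}$ onto $\{\varphi\le c-\delta\}$. Choose $\gamma\in\Gamma$ with $\max\varphi\circ\gamma<c+\delta$. Then $R\circ\gamma\in\Gamma$ and $\varphi\circ R\circ\gamma\le c-\delta$. This contradicts the definition of $c$. ∎

The case $P=[0,1]$, $P_0=\{0,1\}$ is the mountain pass theorem in the form which asserts the existence of a Palais-Smale sequence. Since $\varphi'$ may be discontinuous, we do not claim that $\varphi'$ vanishes at a limit of this sequence.

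**Example 5.1.** Let $X$ be the complex space $\ell^2$, regarded as a real space, and let $\|e\|=1$. Let $h$ be a diffeomorphism of $X$ onto an open subset of $X$ which is the identity outside $B_X$. Put $a_n=2^{-n}e$ and $t_n=4^{-n-1}$ for $n\ge1$. Define

$$f(x)=a_n+t_nh\big((x-a_n)/t_n\big)\quad\text{on the disjoint balls }a_n+t_nB_X,$$

and $f(x)=x$ elsewhere. Then $f(x)=x+O(\|x\|^2)$. So $f$ is differentiable on $X$, $f'(0)=I$, and every $f'(x)$ is bijective.

(a) Take $h(x)=\exp(i\omega(\|x\|^2))x$, where $\omega$ is smooth, equal to $\pi$ near $0$, and equal to $0$ on $[1,\infty)$. Then $\|f'(x)^{-1}\|$ is bounded, so the assumptions of Theorem 5.1 hold. But $f'(a_n)=-I$, so the convex hull of the derivatives on any neighborhood of $0$ contains the zero operator. Thus our assumptions do not reduce to conditions on convex hulls of derivatives, such as that of Clarke [22].

(b) By Bessaga's theorem [23], we may take for $h$ a diffeomorphism of $X$ onto $X\setminus\{0\}$. Then the range of $f$ omits every $a_n$, so $f$ is not open at $0$. Hence, in contrast with the finite-dimensional case, the local bound in Theorem 5.1 cannot be omitted.

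**Example 5.2.** Fréchet differentiability cannot be replaced by continuity and Gâteaux differentiability in Theorems 3.1 and 5.1, even in the plane. Let $\omega:\mathbb R\to[0,2\pi]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $2\pi$ on $[2,\infty)$. On the open unit disc, define $f(0)=0$ and

$$f(te^{i\vartheta})=te^{i(\vartheta+\omega(\vartheta/t))},\qquad0<t<1,\ -\pi<\vartheta\le\pi.$$

Then $f$ is continuous, and it is smooth away from $0$. On each ray it equals the identity near $0$, so its Gâteaux derivative at $0$ is $I$. At other points, its derivative in orthonormal polar frames is

$$\begin{pmatrix}1&0\\-\vartheta p&1+p\end{pmatrix},\qquad p=\omega'(\vartheta/t)/t\ge0.$$

The entries of the inverse matrix are bounded by $\pi$. However, $|f(z)|=|z|$, and $f$ has degree two on each circle centered at $0$. Therefore $f$ is not injective near $0$, and it has no continuous right inverse on any neighborhood of $0$.

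## 6. APPENDIX

*Proof of Lemma 2.2.* We define the homotopy on the prisms $\tau\times[0,1]$ by induction on $k=\dim\tau$. On the simplices of the given subcomplex we take the stationary homotopy.

Let $\tau$ be any other simplex. The homotopy is already defined on

$$J=(\tau\times\{0\})\cup(\partial\tau\times[0,1]),$$

and by (a) and (b) it maps $J$ into $E_\tau$. If $k\ge n$, we extend it by composing with a retraction of $\tau\times[0,1]$ onto $J$.

Let $k<n$. The set $J$ is a $k$-cell with boundary $\partial\tau\times\{1\}$. By the induction hypothesis and (b), this boundary is mapped into $G_\tau$. By (c), the mapping on $J$ can be compressed into $G_\tau$ within $E_\tau$.

The compression is a mapping on $D^k\times[0,1]$ which is constant on each segment $\{v\}\times[0,1]$ with $v\in\partial D^k$. Collapsing these segments gives a space homeomorphic to $\tau\times[0,1]$, with the bottom corresponding to $J$ and the top to $\tau\times\{1\}$. So the compression gives an extension to $\tau\times[0,1]$ with values in $E_\tau$ which maps $\tau\times\{1\}$ into $G_\tau$.

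The resulting homotopy is continuous on each prism, and hence on $P\times[0,1]$. ∎
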